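\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round,authoryear]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dx}{\mathrm{d}}
\newcommand{\Ex}{\mathcal{E}}
\allowdisplaybreaks

\title{\bf The minimal order-lead time of a large manual warehouse in heavy traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the smallest average order-lead time that any combination of batching, routing and scheduling can achieve in a single-block warehouse with random storage. Orders arrive as a Poisson process, may not be split, and have a general size $M$ with finite variance. The number of aisles $k$ and the cart capacity grow proportionally, and the load $\rho$ tends to one with $k(1-\rho)\to\infty$. For unbounded $M$ we prove that the minimal lead time $B$, measured in cartloads of arrivals, satisfies $1-\rho\sim C\,\E[B^{-1/M}]$ with an explicit $C$. If $M$ has maximum $m\ge2$, then $B$ grows like $(1-\rho)^{-m}$, and we find the constant within a factor $9/8$ in general and within $0.14\%$ for a standard layout. S-shaped routing attains these results, whereas return, midpoint and largest gap routing act as if the aisles were twice as long. For unbounded order sizes with a rapidly decaying tail we also treat storage classes made up of whole aisles.
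\end{abstract}

\section{Introduction}\label{sec:intro}
Walking takes up much of the working day in a manual warehouse \citep{DeKoster2007}. A picker with a cart walks less if the orders on the cart lie in the same aisles, but such orders have to be waited for. The workforce and the \emph{order-lead time}, the time from the arrival of an order to its completion, are therefore traded against each other.

\citet{Engels2022} derive the first two moments of the picking time for four routing heuristics and an arbitrary order size distribution. They insert these in an M/G/$c$ approximation to see how the heuristic and the order size distribution affect the lead time. Their analysis evaluates a prescribed way of working. Here we address the optimization problem behind it: how small can the average lead time be made when batches, routes and starting times may all be chosen freely?

We answer this question for large single-block warehouses in heavy traffic. Storage is random, arrivals are Poisson, and each order is picked in one tour. Carts hold $q$ orders, with $q$ of the order of the number of aisles $k$, and the load satisfies $1/k\ll1-\rho\ll1$. Let $B_*$ be the minimal average lead time, in units of the mean time in which $q$ orders arrive. Let $k\Delta$ be the distance per cartload that the pickers have time to walk on top of the unavoidable cross-aisle travel; $\Delta$ is an explicit multiple of $1-\rho$. If the order size $M$ is unbounded with finite variance and the aisles have length $l$, we prove that
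\begin{equation}\label{eq:intro}
\Delta\sim l\,\E\big[B_*^{-1/M}\big].
\end{equation}
If $M$ has maximum $m\geq 2$, then $B_*$ is of order $\Delta^{-m}$, and we give nearly matching bounds on the constant. The lower bounds hold even for a planner who knows all future orders. The upper bounds are attained by a fixed list of S-shaped routes, each of which is walked once $q$ orders have gathered for it.

Three conclusions hold in this regime. First, the lead time is governed by the tail of the order size distribution and not by its first two moments. For geometric order sizes, $B_*$ grows faster than every power of $1/(1-\rho)$. Second, shortest routes do not improve on S-shaped routes in \eqref{eq:intro}, while the other three heuristics replace $l$ by $2l$. Third, for unbounded order sizes with a rapidly decaying tail, dividing the aisles into storage classes multiplies the right-hand side of \eqref{eq:intro} by an entropy factor. Routing, storage and batching, whose relative importance \citet{Petersen2004} study by simulation, thus appear as three separate factors in one formula.

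Section~\ref{sec:lit} reviews related work and Section~\ref{sec:model} defines the model. Section~\ref{sec:prelim} collects four tools, Section~\ref{sec:results} states the theorems, and Section~\ref{sec:num} uses them to compare design choices. The text explains the idea behind each statement, and the full proofs are in the Appendix.

\section{Literature review}\label{sec:lit}
For a given pick list, a shortest route can be computed with the algorithm of \citet{Ratliff1983}. Mean lengths of heuristic routes were approximated by \citet{Hall1993} and computed exactly by \citet{Dijkstra2017} and \citet{Engels2022}. Queueing analyses of the lead time with batching include \citet{Chew1999}, \citet{LeDuc2007} and \citet{VanNieuwenhuyse2009}; the journal version of \citet{Engels2022} also optimizes the batch size. These models do not choose batches by the locations of the items. Policies that do so have been compared with the optimum by \citet{Henn2012} and \citet{Lorenz2024}, for the time needed to finish all orders. We know of no earlier result on the minimal average lead time for multi-item orders.

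The closest results in spirit concern dynamic vehicle routing. \citet{Bertsimas1991,Bertsimas1993} show that the optimal delay of single-location requests in the plane grows like $(1-\rho)^{-2}$; see \citet{Cachon2026} for a recent extension. Our definition of the load follows their capacitated model and rests on the radial bound of \citet{Haimovich1985}. An order, however, consists of several locations that must share a tour, and this changes the growth rate.

The closest combinatorial work assigns $m$-tuples of files to $n$ processors so that each processor needs few files. A counting argument shows that a fraction of order $n^{-1/m}$ of the files is needed \citep[cf.][]{Afrati2013}, and \citet{Maheri2026} achieve the fraction $4e\,n^{-1/m}$. This is the source of the exponent $1/M$ in \eqref{eq:intro}. That problem is static, has a single tuple size and involves no travel. Our constructions borrow the finite-geometry and induced coverings of \citet{Gordon1995} and the random coding argument of information theory. Our queueing estimate is modelled on the work decomposition of \citet{Boxma1987}.

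\section{The warehouse model}\label{sec:model}
We use the warehouse of \citet{Engels2022}. It has $k$ parallel aisles of length $l$, a distance $w_a>0$ apart, joined by a front and a back cross-aisle. The I/O point is at the front end of aisle 1. There are $c$ pickers, who walk at speed $v$ and do not block each other.

Orders arrive as a Poisson process of rate $\lambda$. Their sizes are independent copies of $M\ge1$, with $p_m=\Prob(M=m)$, $p_1<1$ and $\E[M^2]<\infty$. Item locations are independent and, except in Section~\ref{sec:class}, uniform over the total aisle length $kl$. The furthest aisle of an order is denoted by $k^+$. The pick times of the items are independent copies of $P\geq0$, independent of everything else, with $\E[P]>0$ and $\E[P^2]<\infty$.

\subsection{Policies}
A \emph{policy} groups the orders into batches of at most $q$ orders, and gives each batch a picker, a time interval and a \emph{tour}. A tour is a closed walk from the I/O point past all items of the batch. It takes at least its length divided by $v$ plus the pick times, and a picker makes one tour at a time. An order is completed when its tour ends, which cannot be before the order arrives. A policy may randomize, leave pickers idle, add orders to a tour in progress and use knowledge of the future.

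The system starts empty. With $N(t)$ the number of orders present at time $t$, we define the average lead time through Little's law:
\[
\E[R]=\limsup_{H\to\infty}\frac1{\lambda H}\int_0^H\E[N(t)]\,\dx t,\qquad
B_*=\inf_{\text{policies}}\frac{\lambda\,\E[R]}{q}.
\]

\subsection{Routing heuristics}
Routing is either unrestricted, or every tour must follow one fixed heuristic. In the latter case the infimum in $B_*$ is restricted accordingly.

Under \emph{S-shaped} routing the picker traverses every aisle with items; if their number is odd, the last one is entered and left from the front. Under \emph{return} routing every aisle is entered and left from the front. Under \emph{midpoint} and \emph{largest gap} routing the picker traverses the first and the last aisle with items. The aisles between them are entered from both ends, without crossing the midpoint or the largest gap, respectively. We put
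\[
l_*=\begin{cases}l&\text{for unrestricted or S-shaped routing},\\ 2l&\text{for return, midpoint or largest gap routing}.\end{cases}
\]

\subsection{Load and slack}
An order needs its pick times and at least a $q$-th share of a walk to aisle $k^+$ and back. We therefore define the \emph{load} and the \emph{slack} by
\begin{equation}\label{eq:load}
\rho=\frac{\lambda}{c}\Big(\E[M]\E[P]+\frac{2w_a(\E[k^+]-1)}{qv}\Big),\qquad
\Delta=(1-\rho)\frac{cqv}{\lambda k}.
\end{equation}
All limits are taken along a sequence of warehouses in which $c,l,w_a,v$ and the distributions of $M$ and $P$ are fixed, and
\begin{equation}\label{eq:HT}
k\to\infty,\qquad q/k\text{ is bounded away from $0$ and $\infty$},\qquad \rho\to1,\qquad k(1-\rho)\to\infty.\tag{HT}
\end{equation}
Then $\lambda$ is bounded away from $0$ and $\infty$, and $\Delta$ is of the same order as $1-\rho$. In particular, $\Delta\to0$ and $k\Delta\to\infty$. The last condition makes the within-aisle travel for a single order, which \eqref{eq:load} ignores, negligible.

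Constants $C$ and those in $O(\cdot)$ depend only on the fixed quantities and on the bounds on $q/k$. Constants $C_\eta$ may also depend on an accuracy parameter $\eta\in(0,1/10)$.

\section{Preliminaries}\label{sec:prelim}
The first tool below serves both bounds, the next two serve the upper bound, and the last serves the lower bound. They are proved in Appendix~\ref{app:A}.

\subsection{Tour lengths}
An item is \emph{$\zeta$-deep} if it lies at least $\zeta l$ from both cross-aisles. Given $\eta$ and $\zeta$, cut each aisle into $g=\lceil1/(\eta\zeta)\rceil$ equal \emph{cells}. For a set $Q$ of cells write $\mu(Q)=|Q|/(gk)$.

\begin{lemma}\label{lem:tour}
Consider a batch with furthest aisle $K$, and a tour for it that visits a fraction $a$ of the total aisle length.
\begin{enumerate}
\item[(i)] The tour has length at least $2w_a(K-1)+\max\{0,\,l_*ka-2l\}$.
\item[(ii)] The $\zeta$-deep items of the batch lie in a set $Q$ of cells with $\mu(Q)\le e^\eta a$.
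\item[(iii)] If all items lie in a set $S$ of aisles, then the heuristic route (the S-shaped one if routing is unrestricted) has length at most
$L(S):=l_*|S|+2l+2w_a(\max S-1)$.
\end{enumerate}
\end{lemma}

\subsection{Covering sets of aisles}
A set containing a fraction $\alpha$ of the aisles contains $t$ random aisles with probability $\alpha^t$. One can thus hope to cover all $t$-tuples with $n$ sets of relative size about $n^{-1/t}$. Hyperplanes over a finite field achieve this when $n^{1/t}$ is large, and random sets achieve it otherwise.

\begin{lemma}\label{lem:cover}
For every $\eta$ there is an integer $n_0$ such that the following holds for all integers $t\ge1$ and $n\ge n_0$. Let $Y$ be a random subset of a finite set $X$, with $|Y|\le t$. Then there is a map $Y\mapsto S(Y)$ that takes at most $n$ values and satisfies $Y\subseteq S(Y)\subseteq X$ and
\[
\E|S(Y)|\le t+(1+\eta)n^{-1/t}|X|.
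\]
\end{lemma}

\subsection{Route lists}
A \emph{route list} consists of $n$ sets of aisles, not necessarily distinct, and an assignment rule. Using the item locations and possibly independent randomness, the rule sends each order to a listed set $S$ that contains all its items. Entries that are used with probability zero are deleted. The \emph{excess} and the \emph{weight} of the list are
\[
\Ex=\frac1k\,\E\big[L(S)-2w_a(k^+-1)\big],\qquad
\omega=\sum_{i=1}^n\E[M^2\mid\text{the order is sent to entry }i].
\]
Give each entry a bin, and release a batch whenever a bin holds $q$ orders. The bins are half full on average, and the next lemma bounds all other delays.

\begin{lemma}\label{lem:queue}
Under \eqref{eq:HT}, a route list with $\Ex<\Delta$ yields a policy that does not use the future and satisfies
\[
\frac{\lambda\,\E[R]}q\le\frac n2+C\Big(1+\frac1{\Delta-\Ex}+\sqrt{\frac{\omega}{\Delta-\Ex}}\Big).
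\]
\end{lemma}

\subsection{Batches chosen from a Poisson process}
A policy can fit its routes to the orders that it sees. We need to limit the gain from this, simultaneously for all ways of forming batches. View the orders, with their arrival times and item locations, as a Poisson process with intensity measure $\nu$. A \emph{test} $\tau$ consists of a bounded $\nu$-integrable function $F_\tau\ge0$ of an order, and numbers $\theta_\tau>0$ and $h_\tau\ge0$. Its \emph{threshold} is
\[
\kappa_\tau=\frac1{\theta_\tau}\Big(\int(e^{\theta_\tau F_\tau}-1)\,\dx\nu+h_\tau\Big).
\]

\begin{lemma}\label{lem:test}
For every finite family of tests there is a random variable $Z$ with $\E[Z]\le\sum_\tau e^{-h_\tau}/\theta_\tau$ such that, for all disjoint sets $b$ of orders and all choices of tests $\tau(b)$,
\[
\sum_b\sum_{o\in b}F_{\tau(b)}(o)\le\sum_b\kappa_{\tau(b)}+Z.
\]
Moreover, $h(Q):=gk\mu(Q)\log(2e/\mu(Q))$ satisfies $\sum_{Q\neq\emptyset}e^{-h(Q)}\le1$.
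\end{lemma}

\section{Results}\label{sec:results}
We treat unbounded order sizes, bounded order sizes and class-based storage in turn, and then give the two bounds from which all three theorems follow. The proofs are in Appendix~\ref{app:B}.

\subsection{Unbounded order sizes}
\begin{theorem}[Unbounded order sizes]\label{thm:unb}
Assume random storage and \eqref{eq:HT}, and let $M$ be unbounded. Then $B_*\to\infty$ and
\[
\Delta\sim l_*\,\E\big[B_*^{-1/M}\big].
\]
\end{theorem}

\noindent\textbf{Remark:} The theorem gives the slack needed for a given lead time up to a factor $1+o(1)$. Its right-hand side varies slowly in $B_*$, so it does not determine $B_*$ up to a constant factor. For the usual distributions it determines $\log B_*$.

\begin{corollary}\label{cor:ex}
In the setting of Theorem~\ref{thm:unb}, put $\Lambda=\log(1/(1-\rho))$.
\begin{enumerate}
\item[(i)] If $\log(1/p_m)\sim am$ with $a>0$, as for geometric and negative binomial sizes, then $\log B_*\sim\Lambda^2/(4a)$.
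\item[(ii)] If $M-1$ is Poisson distributed, then $\log B_*\sim\Lambda^2/(4\log\Lambda)$.
\item[(iii)] If $\Prob(M>x)\sim ax^{-\alpha}$ with $a>0$ and $\alpha>2$, then $\log B_*\sim\big(a\Gamma(1+\alpha)l_*/\Delta\big)^{1/\alpha}$.
\end{enumerate}
\end{corollary}

\subsection{Bounded order sizes}
For bounded sizes the largest orders dominate, and the cross-aisle travel enters the constant. Define
\[
C_m=\Big[\Big(\frac m{m-1}\Big)^{m-1}(l_*+w_a)\,l_*^{m-1}\Big]^{1/m},\qquad
\sigma=\frac{w_a}{l_*+w_a},\qquad \gamma=1-\frac{\sigma^2}9>\frac89.
\]

\begin{theorem}[Bounded order sizes]\label{thm:bdd}
Assume random storage and \eqref{eq:HT}, and let $m\ge2$ be the largest possible order size. With $B_0=\frac12(p_mC_m/\Delta)^m$,
\[
\gamma\le\liminf\frac{B_*}{B_0}\le\limsup\frac{B_*}{B_0}\le1 .
\]
\end{theorem}

\subsection{Class-based storage}\label{sec:class}
Now divide the aisles, in any arrangement, into a fixed number $J$ of classes. Class $j$ has $k_j$ aisles, with $k_j/k\to s_j>0$. Each item independently lies in class $j$ with a fixed probability $\pi_j>0$, and is uniform within its class. In \eqref{eq:load}, $\E[k^+]$ is computed for this storage policy. Put
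\[
G=\prod_{j=1}^J(s_j/\pi_j)^{\pi_j}\le1 .
\]
Thus $-\log G$ is the relative entropy of the pick shares with respect to the space shares. Random storage is the case $J=1$, $G=1$.

\begin{theorem}[Class-based storage]\label{thm:class}
Assume \eqref{eq:HT}, and let $M$ be unbounded with $\Prob(M>2x)/\Prob(M>x)\to0$ as $x\to\infty$. Then $B_*\to\infty$ and
\[
\Delta\sim l_*\,G\,\E\big[B_*^{-1/M}\big].
\]
\end{theorem}

\subsection{The two bounds}
Let $\Phi(B)=l_*G\,\E[B^{-1/M}]$ in the settings of Theorems~\ref{thm:unb} and~\ref{thm:class}. Let $\Phi(B)=p_mC_m(2B)^{-1/m}$ in the setting of Theorem~\ref{thm:bdd}. In the next two propositions, ``large'' means beyond a threshold that may depend on $\eta$. No relation between $B$ and $k$ is required.

\begin{proposition}\label{prop:up}
For every $\eta$ and all large $B$ and $k$ there is a route list with
\[
n\le2B,\qquad\omega\le C_\eta B,\qquad\Ex\le(1+O(\eta))\Phi(B)+C/k.
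\]
\end{proposition}

A typical route consists of a short zone of adjacent aisles, which holds the furthest item of each of its orders, and a scattered set from Lemma~\ref{lem:cover}, which holds the other items. The zone keeps the cross-aisle travel near its minimum. The scattered aisles lie on the way to the zone.

\begin{proposition}\label{prop:low}
For every $\eta$ and all large $B$ and $k$, if some policy has $\lambda\E[R]/q\le B$, then
\[
\Delta\ge(1-O(\eta))\Phi(B/\gamma)-C_\eta/k.
\]
\end{proposition}

The idea is that about $qB$ orders are present, and a fixed region of relative size $a$ contains an order of size $m$ with probability $a^m$. Filling a cart with such orders should thus require $a\geq B^{-1/m}$, roughly. Two things make this delicate. The region is chosen after the orders are seen, from exponentially many candidates. Also, for unbounded $M$, the sizes that dominate $\Phi$ form a vanishing fraction of all orders, so a small constant error per tour would swamp the bound. For unbounded $M$ we therefore make the error of each tour proportional to the aisle length that it visits.

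\section{Numerical results}\label{sec:num}
The numbers below evaluate the limiting formulas; they are not simulations of finite warehouses. We take $l=20$\,m and $w_a=2.5$\,m, as in \citet{Engels2022}.

\emph{Comparison of routing heuristics.} Table~\ref{tab} gives the constant in Theorem~\ref{thm:bdd}. Shortest routes can improve the limiting lead time of S-shaped routing by at most $0.14\%$. The other heuristics multiply it by about $3.8$ for $m=2$ and by about $30$ for $m=5$. For unbounded sizes they need twice the slack. Since $\Phi$ then varies slowly, the ratio of the minimal lead times tends to infinity.

\begin{table}[h]
\centering
\begin{tabular}{l|cccc|c}
Routing&$m=2$&$m=3$&$m=4$&$m=5$&$1-\gamma$\\\hline
Unrestricted, S-shaped&1.125&1.266&1.333&1.373&$1/729$\\
Return, midpoint, largest gap&4.250&9.563&20.15&41.50&$1/2601$
\end{tabular}
\caption{The constant $b_m$ in $B_0=b_m(p_ml/\Delta)^m$, and the relative gap between the bounds.}\label{tab}
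\end{table}

\emph{Comparison of order size distributions.} The geometric distribution with mean 2 has variance 2, and so does the distribution with $p_1=2/3$ and $p_4=1/3$, which has the same mean. The first gives $\log B_*\sim\Lambda^2/(4\log2)$ and the second gives $\log B_*\sim4\Lambda$. No formula in the first two moments of $M$ can therefore describe the minimal lead time. Among the distributions compared by \citet{Engels2022}, the geometric one gives the shortest mean tour for a single order. With optimal batching in heavy traffic, it gives a far larger lead time than deterministic or shifted Poisson sizes.

\emph{Comparison of storage policies.} If $20\%$ of the aisles receive $80\%$ of the picks, then $G=4^{-0.6}\approx0.435$. In Theorem~\ref{thm:class}, this saves slightly more slack than a change from return routing to S-shaped routing.

\section{Conclusion}
For large single-block warehouses in the regime \eqref{eq:HT}, we have related the spare capacity of the pickers to the smallest average lead time over all policies. The relation is asymptotically exact for every unbounded order size distribution with finite variance. For bounded sizes a factor $\gamma$ remains between our bounds on the lead time, and we have not determined the exact constant. Warehouses with only single-item orders, a fixed number of aisles, several blocks, or storage that is non-uniform within an aisle are not covered. It would also be useful to know at what warehouse size the limiting formulas become accurate.

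\appendix
\section{Proofs of statements: Section~\ref{sec:prelim}}\label{app:A}
In both appendices time is measured in units of $q/\lambda$, so that orders arrive at rate $q$.

\begin{proof}[Proof of Lemma~\ref{lem:tour}]
(i) The tour covers at least $2w_a(K-1)$ in the cross-aisles and at least $lka$ in the aisles. Under return, midpoint and largest gap routing, every visited part is walked twice, except in at most two traversed aisles. This gives at least $2lka-2l$ in the aisles.

(ii) The visited part of an aisle is the whole aisle, or consists of at most two disjoint segments attached to its ends. A segment containing a $\zeta$-deep item has length at least $\zeta l$. Rounding it up to whole cells adds at most $l/g\le\eta\zeta l$, and so multiplies its length by at most $1+\eta\le e^\eta$.

(iii) All four heuristics cover exactly $2w_a(K-1)$ in the cross-aisles. In the aisles, S-shaped routing covers at most $l|S|+l$, and the other three cover at most $2l|S|+2l$.
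\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
We construct a random map that satisfies the bound in expectation for each fixed $Y$. Some realization then satisfies it for the random $Y$. By the prime number theorem there is an $x_0>1$ such that $[x/(1+\eta),x-1]$ contains a prime for all $x\ge x_0$. Put $x=n^{1/t}$.

If $x\ge x_0$, take such a prime $p$ and label the elements of $X$ with independent uniform points of $\mathbb F_p^t$. This space has $p+p^2+\dots+p^t\le(p+1)^t\le n$ affine hyperplanes, and any $t$ points lie in one of them. Using only the labels of $Y$, choose a hyperplane that contains them, and let $S(Y)$ consist of all elements whose label lies in it. An element outside $Y$ belongs to $S(Y)$ with probability $1/p\le(1+\eta)/x$.

If $x<x_0$, then $t>\log n_0/\log x_0$. Put $\alpha=(1+\eta/2)/x$. If $\alpha\ge1$, take $S(Y)=X$. Otherwise draw $n-1$ independent subsets of $X$, each containing every element independently with probability $\alpha$. Let $S(Y)$ be the first that contains $Y$, or $X$ if there is none. In the former case an element outside $Y$ is included with probability $\alpha$. The latter case has probability at most
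$\exp(-(n-1)\alpha^t)\le\exp(-\tfrac12(1+\eta/2)^t)$.
For $n_0$ large this is at most $\eta/(2x_0)\le\eta/(2x)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:queue}]
A batch for the set $S$ is given travel time exactly $L(S)/v$, in the original time unit. This suffices by Lemma~\ref{lem:tour}(iii). Define the \emph{work} $W$ of an order as its pick times plus a $q$-th of this travel time. In the new time unit, $\E[(qW)^2\mid M,S]\le CM^2$, because $L(S)=O(k)=O(q)$. By \eqref{eq:load}, work arrives at rate $c\rho'$, where
\[
1-\rho'=\frac{\lambda k}{cqv}(\Delta-\Ex).
\]
Place the bins on a line as intervals whose lengths are their rates of work, and cut the line into $c$ equal parts. A bin that is cut is replaced by several bins, over which its orders are spread by independent draws. This adds at most $c-1$ bins and multiplies $\omega$ by at most $c$. Each picker now has a separate Poisson input with load $\rho'$, and serves its released batches in order of release.

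Fix a picker. Let $U(t)$ be the work in its bins, and let $V(t)$ be all of its unfinished work. The picker is idle exactly when $V=U$. The bins are independent. The number of orders in a bin is a Poisson count modulo $q$, so it tends in distribution to the uniform law on $\{0,\dots,q-1\}$, and it is independent of the works of these orders. Hence $\E[U(t)]$ has a limit $\bar u$, and $\limsup_t\E[(U(t)-\bar u)^2]\le C\omega$.

Let $s>0$ and $z=\bar u+s$. The jumps of $V$ have mean $\rho'$ and second moment at most $C$ per unit of time. The drift of $(V-z)^2$ is therefore at most
\[
-2(1-\rho')(V-z)+C+2(U-z)\mathbf 1\{V=U\}\le-2(1-\rho')(V-z)+C+\frac{(U-\bar u)^2}{2s}.
\]
Take expectations, integrate over $[0,H]$, use $(V(H)-z)^2\geq0$, and choose $s=\sqrt{\omega/(1-\rho')}$. This gives
\begin{equation}\label{eq:VU}
\limsup_{H\to\infty}\frac1H\int_0^H\E[V(t)-U(t)]\,\dx t\le C\Big(\frac1{1-\rho'}+\sqrt{\frac\omega{1-\rho'}}\Big).
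\end{equation}

Whether a batch is released but not yet started at time $t$ does not depend on its own pick times. So $\E[V(t)-U(t)]$ is at least $\lambda\E[P]/q$ times the expected number of orders in such batches, and \eqref{eq:VU} bounds this number. At most $cq$ orders are being picked, and in the long run the bins hold on average at most $(n+c-1)(q-1)/2$ orders. Adding the three contributions and dividing by $q$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:test}]
Let $Z=\sum_\tau Z_\tau$ with $Z_\tau=(\sum_oF_\tau(o)-\kappa_\tau)^+$, where $o$ runs over all orders. The exponential formula for Poisson processes and the inequality $x^+\le e^{\theta x}/\theta$ give $\E[Z_\tau]\le e^{-h_\tau}/\theta_\tau$. The sets that use a given test $\tau$ are disjoint, so together they contribute at most $\kappa_\tau+Z_\tau$. Since $\kappa_\tau\ge0$, the first claim follows.

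There are at most $(egk/j)^j$ sets of $j$ cells, and each has $e^{-h(Q)}=(2egk/j)^{-j}$. Summing over $j\ge1$ gives the second claim.
\end{proof}

\section{Proofs of statements: Section~\ref{sec:results}}\label{app:B}
For unbounded $M$ we treat random and class-based storage together. Let $f_j=\pi_jk/k_j$ be the density of an item location on class $j$, relative to the uniform distribution. The $f_j$ are bounded away from $0$ and $\infty$, their maximum is at least one, and $\prod_jf_j^{-\pi_j}\to G$. For unbounded $M$ and fixed $m_0$ and $a>0$,
\begin{equation}\label{eq:slow}
B^{-1/m_0}=o(\Phi(B))\qquad\text{and}\qquad\Phi(aB)\sim\Phi(B)\qquad(B\to\infty).
\end{equation}
The first relation holds because $p_m>0$ for some $m>m_0$. The second follows from the first, since $a^{-1/m}\to1$ as $m\to\infty$.

\subsection{The upper bound}
\begin{proof}[Proof of Proposition~\ref{prop:up} for unbounded $M$]
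Set aside one item in the furthest aisle of an order of size $m$, and let $t_j$ be the number of its other items in class $j$. Call $(m,t_1,\dots,t_J)$ the \emph{type} of the order. There are at most $m^J$ types of size $m$. For each type put
\[
\theta=e^\eta\Big(B\prod_jf_j^{t_j}\Big)^{-1/m}.
\]
We have $\theta\le CB^{-1/m}$ for all types. By the law of large numbers and bounded convergence, $\E[\theta\mid M=m]\le e^{2\eta}GB^{-1/m}$ for large $m$ and $k$. Together with \eqref{eq:slow}, this gives
\begin{equation}\label{eq:theta}
l_*\E[\theta]\le(1+O(\eta))\Phi(B).
\end{equation}

\emph{Types with $\theta\max_jf_j<1$.} Divide the warehouse into zones of $\lceil\eta\theta k\rceil$ adjacent aisles, one of which may be shorter. There are at most $2/(\eta\theta)$ zones. Condition on the type and on the zone that contains $k^+$. For each $j$ with $t_j\geq1$, apply Lemma~\ref{lem:cover} to the aisles of class $j$, with $t=t_j$ and $n_0\lceil(\theta f_j)^{-t_j}\rceil$ sets. The selected set has mean size at most $t_j+(1+\eta)\theta\pi_jk$.

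Send the order to the union of its zone and its selected sets, with all aisles beyond the zone removed. This set $S$ contains all its items. It satisfies $\E|S|\le m+(1+2\eta)\theta k$ and $\max S-k^+\le\eta\theta k$. Given the type, the excess is thus at most
\begin{equation}\label{eq:typeex}
(1+O(\eta))\,l_*\theta+Cm/k.
\end{equation}
The type uses at most $(2/\eta)(2n_0)^J\theta^{-m}\prod_jf_j^{-t_j}=C_\eta e^{-\eta m}B$ entries. Since $\sum_mm^{J+2}e^{-\eta m}<\infty$, these types together contribute at most $C_\eta B$ to both $n$ and $\omega$.

\emph{The other types.} Send these orders to one further entry, the set of all aisles. If $J=1$, they have $\theta\ge1$ and $m\ge(\log B)/\eta$. Also $\E[k-k^+\mid M=m]=\sum_{i<k}(i/k)^m\le k/m$, so \eqref{eq:typeex} still holds for large $B$. If $J>1$, they have $M\ge C^{-1}\log B$. By the tail assumption of Theorem~\ref{thm:class}, the probability of this event is negligible compared with $\Prob(M>(3C)^{-1}\log B)\le e^{3C}\E[B^{-1/M}]$. The excess of any order is $O(1)$, so these orders contribute $o(\Phi(B))$.

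Finally, divert each order independently with probability $1/B$ to this last entry. Its contribution to $\omega$ is then at most $B\,\E[M^2]$, and the excess grows by $O(1/B)=o(\Phi(B))$. By \eqref{eq:theta} and \eqref{eq:typeex}, the list has the required excess, and $n\le\omega\le C_\eta B$. To obtain $n\le2B$, carry out the construction with $B/C_\eta$ in place of $B$ and use \eqref{eq:slow}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:up} for bounded $M$]
We first treat the orders of the largest size $m$. Put
\[
n'=2(1-\eta)B,\qquad s=\frac{C_m}{m}(n')^{-1/m},\qquad\varepsilon=\frac s{l_*+w_a},\qquad\alpha=\frac{(m-1)s}{l_*},
\]
so that $m\varepsilon\alpha^{m-1}=1/n'$. Starting from aisle $k$, divide the warehouse into zones of $\lceil\varepsilon k\rceil$ adjacent aisles; the zone nearest to the I/O point may be shorter. Let $x_ik$ be the number of aisles before zone $i$. Every zone with $x_i>0$ has full width, so $\varepsilon\sum_ix_i^{m-1}\le\int_0^1x^{m-1}\dx x=1/m$.

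For orders with $k^+$ in zone $i$, apply Lemma~\ref{lem:cover} to the aisles before that zone, with $t=m-1$ and $\max\{n_0,\lceil(x_i/\alpha)^{m-1}\rceil\}$ sets. Add the zone to the selected set. The number of entries is at most
\[
\frac1{m\varepsilon\alpha^{m-1}}+(n_0+1)\Big(1+\frac1\varepsilon\Big)=n'+o(B).
\]
The sets satisfy $\E|S|\le m+\varepsilon k+(1+\eta)\alpha k$. The probability $\Prob(k^+=j\mid M=m)$ increases in $j$, so $\E[\max S-k^+]\le\varepsilon k/2$. The excess of these orders is therefore at most
\[
(l_*+w_a)\varepsilon+(1+\eta)l_*\alpha+C/k\le(1+\eta)C_m(n')^{-1/m}+C/k.
\]

For the smaller orders, put $z=\lceil B^{1/(m-1/2)}\rceil$ and use zones of $\lceil k/z\rceil$ aisles. Send each order to the union of the zones that contain its items. This takes at most $z^{m-1}=o(B)$ entries and has excess $O(1/z+1/k)$, where $1/z=o(B^{-1/m})$. Averaging over the order sizes gives the bound on $\Ex$. For large $B$ we have $n\le2B$, and $\omega\le m^2n$.
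\end{proof}

\subsection{The lower bound}
Fix a policy with $\lambda\E[R]/q\le B$ and a horizon $H$. Sums over $b$ run over the tours that end by time $H$, and sums over $o$ run over their orders. Tour $b$ has furthest aisle $K_b$ and visits a fraction $a_b$ of the aisle length. We call it \emph{far} if $K_b\ge\eta k+1$. An order $o$ in tour $b$ has lead time $r_o$ and offset $d_o=(K_b-k_o^+)/k$.

Write $\langle X\rangle=\lim\E[X]/H$, along a sequence $H\to\infty$ for which the countably many limits used below exist. The \emph{frequency} of a property of orders is $\langle q^{-1}\#\{o\text{ with that property}\}\rangle$. Since $\sum_or_o\le\int_0^HN(t)\dx t$,
\begin{equation}\label{eq:wait}
\Big\langle\frac1q\sum_or_o\Big\rangle\le B.
\end{equation}
An order that arrives before $H-\sqrt H$ and is unfinished at $H$ contributes at least $\sqrt H$ to that integral. The expected number of unfinished orders is therefore $o(H)$. By truncation, $\langle q^{-1}\sum_o\chi(o)\rangle=\E[\chi]$ for every integrable function $\chi$ of the size, item locations and pick times of an order.

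The tours take at most $cH$ time units in total, and a far tour has length at least $2w_a\eta k$. Hence
\begin{equation}\label{eq:far}
\langle\#\{\text{far tours}\}\rangle\le C/\eta.
\end{equation}
A tour holds at most $q$ orders, so $K_b-1\ge q^{-1}\sum_{o\in b}(k_o^+-1+kd_o)$. Add up the pick times and the travel times from Lemma~\ref{lem:tour}(i), keeping the within-aisle term only for far tours, and compare the sum with $cH$. By \eqref{eq:load} and \eqref{eq:far}, this gives
\begin{equation}\label{eq:work}
l_*A+2w_aD\le\Delta+C_\eta/k,\qquad\text{where}\quad A=\Big\langle\sum_{b\text{ far}}a_b\Big\rangle,\quad D=\Big\langle\frac1q\sum_od_o\Big\rangle.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:low} for unbounded $M$]
Put
\[
y_m=e^{-4\eta}GB^{-1/m},\qquad x_m=e^{-\eta}y_m,\qquad L_m=\log(2e/y_m)>1,\qquad\bar p_m=\Prob(M\ge m).
\]
Let $m_0\geq2/\eta$ be a large constant that depends on $\eta$ but not on $B$ or $k$. In the first three steps we fix $m\ge m_0$, and show that tours with $a_b\le x_m$ carry few orders of size at least $m$.

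\emph{Step 1: regular orders.} Let $\zeta=\eta^2/(2L_m)$ and $n=\lceil m-\eta m/L_m\rceil$. Call an order \emph{regular} if it meets three conditions:
\begin{itemize}
\item its size is at least $m$;
\item at least $n$ of its first $m$ items are $\zeta$-deep (the first $n$ of these are called \emph{marked});
\item the product of the densities $f_j$ at the marked items is at most $(e^\eta/G)^m$.
\end{itemize}
Given the first condition, Markov's inequality shows that the second fails with probability at most $2\zeta m/(\eta m/L_m)=\eta$. The depth of an item is independent of its aisle, and $(1-\eta)m\le n\le m$. Chebyshev's inequality for the logarithm of the product therefore shows that the third fails with probability at most $\eta$, for large $m_0$ and $k$.

Let $Q$ be a set of cells and $\mu=\mu(Q)$. An order of size at least $m$ is regular and has all its marked items in $Q$ with probability at most
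\begin{equation}\label{eq:inQ}
(e^\eta/G)^m\big(\mu/(1-2\zeta)\big)^n\le(e^{2\eta}/G)^m\mu^n .
\end{equation}

\emph{Step 2: the tests.} Put $r=B/(\eta\bar p_m)\geq1$. We use one test for each integer $t\in[1,\lceil H\rceil]$ and each nonempty $Q$ with $\mu\le y_m$. Its function $F$ is the indicator that an order is regular, has its marked items in $Q$, and arrives in $[t-2r,t]$. Its parameters are
\[
\theta=\frac{\eta m}2\Big(1+\log\frac{y_m}\mu\Big)\ge1,\qquad h=h(Q).
\]
By \eqref{eq:inQ} and the inequality $y_m^{n-m}\le e^{\eta m}$,
\[
\int F\,\dx\nu\le\frac{2qB}\eta\,(e^{2\eta}/G)^m\mu^n\le\frac{2q}\eta\,e^{-\eta m}\Big(\frac\mu{y_m}\Big)^n.
\]
Since $n-\eta m/2\ge1$, it follows that $\int(e^{\theta F}-1)\dx\nu\le(2q/\eta)e^{-\eta m/2}\mu/y_m$. Furthermore $g\le3L_m/\eta^3$ and $\log(2e/\mu)\le L_m(1+\log(y_m/\mu))$. The threshold of the test is therefore at most $q\mu\delta_m$, where
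\[
\delta_m=\frac{2e^{-\eta m/2}}{\eta y_m}+\frac{6kL_m^2}{\eta^4qm}.
\]

\emph{Step 3: tours that visit little.} Consider a far tour with $a_b\le x_m$ that carries a regular order. Give it the test in which $t$ is its end time rounded up and $Q$ is the set from Lemma~\ref{lem:tour}(ii). This is allowed because $\mu(Q)\le e^\eta a_b\le y_m$. Every regular order in the tour with $r_o\le r$ has $F=1$. In Lemma~\ref{lem:test} we have $\E[Z]\le\lceil H\rceil$, so these orders have frequency at most $e^\eta\delta_mA+1/q$.

By \eqref{eq:wait}, the orders with $r_o>r$ have frequency at most $\eta\bar p_m$. Among the orders of size at least $m$, the irregular ones have frequency at most $2\eta\bar p_m$. Those in a tour that is not far have their first item before aisle $\eta k+1$, and so have frequency $O(\eta)\bar p_m$. All remaining orders of size at least $m$ are in far tours with $a_b>x_m$. As a tour holds at most $q$ orders,
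\begin{equation}\label{eq:level}
\langle\#\{b\text{ far}:a_b>x_m\}\rangle\ge(1-O(\eta))\,\bar p_m-e^\eta\delta_mA-1/q.
\end{equation}

\emph{Step 4: summing over $m$.} The sequence $x_m$ increases and stays below one. Hence $a_b\ge\sum_{m\ge m_0}(x_m-x_{m-1})\mathbf 1\{a_b>x_m\}$. Moreover,
\[
\sum_{m\ge m_0}(x_m-x_{m-1})\delta_m\le\frac2\eta\sum_{m\ge m_0}e^{-\eta m/2}+\frac{6k}{\eta^4qm_0}\int_0^1\log^2\frac{2e}x\,\dx x\le\eta
\]
if $m_0$ is large enough, uniformly in $B$ and $k$. Also $\sum_{m\ge m_0}(x_m-x_{m-1})\bar p_m\ge\E[x_M]-x_{m_0-1}$. Multiply \eqref{eq:level} by $x_m-x_{m-1}$, sum over $m_0\le m\le m_1$, and let $m_1\to\infty$. We obtain
\[
(1+\eta e^\eta)A\ge(1-O(\eta))\,G\,\E[B^{-1/M}]-B^{-1/(m_0-1)}-1/q.
\]
The proposition now follows from \eqref{eq:work} and \eqref{eq:slow}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:low} for bounded $M$]
Let $m$ be the largest order size, and put
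\[
s=\frac{C_m}m\Big(\frac\gamma{2B}\Big)^{1/m},\qquad u=(m+1)s,\qquad\beta=\frac{p_ms}B.
\]
Then
\begin{equation}\label{eq:prices}
p_mu-\beta B=\Phi(B/\gamma),\qquad s^{m+1}=\frac{\beta\gamma(l_*+w_a)l_*^{m-1}}{2p_m\,m(m-1)^{m-1}}.
\end{equation}
We charge $\beta$ per unit of waiting time, and show that an order of size $m$ then costs at least about $u$ on average, in travel and waiting together.

Take $\zeta=\eta$. Now call an order \emph{regular} if it has size $m$, all its items are $\eta$-deep, and one of them lies at least $\eta k$ aisles beyond all the others. Regular orders have frequency at least $(1-O(\eta))p_m$, and only far tours carry them. Let $B$ be so large that $u\le2w_a\eta$.

\emph{Step 1: a deterministic inequality.} Given $\varepsilon,\alpha\ge0$, equip the strip of points $(z,r)\in[0,\varepsilon]\times[0,\infty)$ with the measure $\dx\pi=p_mm\alpha^{m-1}\dx z\,\dx r$. We claim that there is a $\psi\in[0,u]$ with
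\begin{equation}\label{eq:det}
\psi+\int(u-\psi-2w_az-\beta r)^+\,\dx\pi\le l_*(\varepsilon+\alpha).
\end{equation}
If $\varepsilon\alpha=0$, take $\psi=0$. Otherwise let $y$ be the measure of the set $\mathcal T=\{2w_az+\beta r<u-\psi\}$. Take $\psi=0$ if this gives $y\le1$, and otherwise choose $\psi$ so that $y=1$. In both cases the left side of \eqref{eq:det} equals $y(u-2w_a\bar z-\beta\bar r)$, where $(\bar z,\bar r)$ is the centroid of $\mathcal T$.

The set $\mathcal T$ is a trapezoid of some width $\varepsilon'\le\varepsilon$. Its height at $z$ is $\bar h(1-\xi(z/\varepsilon'-1/2))$ for some $\bar h>0$ and $\xi\in[0,2]$. Thus $\bar z=\varepsilon'(1/2-\xi/12)$ and $\bar r=\bar h(1+\xi^2/12)/2$, and
\begin{equation}\label{eq:trap}
(l_*\varepsilon'+2w_a\bar z)\,\bar r=\frac{l_*+w_a}2\Big(1-\frac{\sigma\xi}6\Big)\Big(1+\frac{\xi^2}{12}\Big)\varepsilon'\bar h\ \ge\ \frac{\gamma(l_*+w_a)\,y}{2p_mm\alpha^{m-1}}.
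\end{equation}
For the inequality, note that
\[
72\sigma\Big[\Big(1-\frac{\sigma\xi}6\Big)\Big(1+\frac{\xi^2}{12}\Big)-\gamma\Big]=(2\sigma-\xi)^3+(1-\sigma^2)\xi^3,
\]
which is nonnegative because $2\sigma-\xi\ge-(1-\sigma)\xi$.

Consider the $m+1$ numbers consisting of $l_*\varepsilon'+2w_a\bar z$, of $\beta\bar r$, and of $m-1$ copies of $l_*\alpha/((m-1)y)$. By \eqref{eq:prices} and \eqref{eq:trap}, their product is at least $s^{m+1}y^{2-m}\ge s^{m+1}$. By the inequality of the arithmetic and geometric means, their sum is at least $u$. Since $\varepsilon'\le\varepsilon/y$, we get $u\le l_*(\varepsilon+\alpha)/y+2w_a\bar z+\beta\bar r$, which is \eqref{eq:det}.

\emph{Step 2: the tests.} We use one test for each integer $t\in[1,\lceil H\rceil]$, each aisle $K$, and each nonempty set $Q$ of cells with $l_*\mu(Q)<u$. Let $Q_1$ be the part of $Q$ in the aisles of $(K-\eta k,K]$, and let $Q_2$ be the part in the aisles up to $K-\eta k$. Take $\psi$ from Step 1, with $\varepsilon=\mu(Q_1)$ and $\alpha=\mu(Q_2)$. Put
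\[
F(o)=\Big(u-\psi-2w_a\frac{K-k_o^++1}k-\beta(t-t_o)\Big)^+
\]
if $o$ is regular, has all its items in $Q$, has $k_o^+\le K$, and arrives at a time $t_o\le t$. Put $F(o)=0$ otherwise. The parameters are $\theta=\eta/u$ and $h=h(Q)+\log k$.

If $F(o)>0$, then $K-k_o^+<\eta k$. The furthest item of $o$ then lies in $Q_1$, and by regularity the other $m-1$ items lie in $Q_2$. Parametrize $Q_1$ by relative length $z\in[0,\varepsilon]$, going through the aisles from $K$ downwards. The furthest item has $z\le(K-k^+_o+1)/k$. There are $m$ choices for which item is furthest, so \eqref{eq:det} gives
\[
\psi+\frac1q\int F\,\dx\nu\le l_*\mu(Q).
\]
Since $F\le u$, we have $(e^{\theta F}-1)/\theta\le e^\eta F$. Here $g$ depends only on $\eta$, and $\mu(Q)<u/l_*$ tends to zero as $B\to\infty$. Hence $h\le\eta^3q$ for large $B$ and $k$. The threshold $\kappa$ of the test thus satisfies
\begin{equation}\label{eq:kap}
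\psi+\kappa/q\le e^\eta l_*\mu(Q)+\eta^2u.
\end{equation}

\emph{Step 3: summing over tours.} For a tour $b$ that carries a regular order, let
\[
X_b=\frac1q\sum_{o\in b\text{ regular}}\Big(u-2w_a\big(d_o+\tfrac1k\big)-\beta(r_o+1)\Big),
\]
and let $Q$ be the set from Lemma~\ref{lem:tour}(ii). If $l_*\mu(Q)\ge u$, then $X_b\le u\le e^\eta l_*a_b$. Otherwise give the tour the test defined by $Q$, by $K_b$ and by its end time rounded up. As it holds at most $q$ orders, $X_b\le\psi+q^{-1}\sum_{o\in b}F(o)$. In Lemma~\ref{lem:test} we have $\E[Z]\le\lceil H\rceil u/\eta$. With \eqref{eq:kap} and \eqref{eq:far}, this yields
\[
\Big\langle\sum_bX_b\Big\rangle\le e^{2\eta}l_*A+O(\eta)u+C_\eta/k.
\]
On the other hand, \eqref{eq:wait} gives
\[
\Big\langle\sum_bX_b\Big\rangle\ge(1-O(\eta))p_mu-2w_aD-2w_a/k-\beta(B+1).
\]
Combine the two inequalities with \eqref{eq:work} and \eqref{eq:prices}. Since $u=O(\Phi(B/\gamma))$ and $\beta=o(u)$, the proposition follows.
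\end{proof}

\subsection{The theorems}
\begin{proof}[Proof of Theorems~\ref{thm:unb}, \ref{thm:bdd} and~\ref{thm:class}]
The function $\Phi$ is continuous and decreases to zero. For $B,a\geq1$ it satisfies $\Phi(B)\ge B^{-1/2}/C$, because $p_1<1$, and $\Phi(aB)\ge\Phi(B)/a$.

Fix $\delta>0$ and define $B$ by $(1+2\delta)\Phi(B)=\Delta$. Then $B\to\infty$ and $B\Delta\to\infty$. Apply Proposition~\ref{prop:up} with $\eta$ sufficiently small. Since $k\Delta\to\infty$, the route list eventually has $\Delta-\Ex\ge\delta\Phi(B)$. Lemma~\ref{lem:queue} then gives $B_*\le(1+o(1))B$; in particular, $B_*$ is finite.

If $B_*$ were bounded along a subsequence, Proposition~\ref{prop:low} with a large fixed $B$ would contradict $\Delta\to0$. Hence $B_*\to\infty$. Apply that proposition with values of $B$ decreasing to $B_*$, and use $k\Delta\to\infty$ again. Letting $\delta$ and $\eta$ tend to zero, we find
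\[
\limsup\frac\Delta{\Phi(B_*)}\le1\le\liminf\frac\Delta{\Phi(B_*/\gamma)}.
\]
For unbounded $M$, \eqref{eq:slow} turns this into $\Delta\sim\Phi(B_*)$. For bounded $M$ we have $(\Delta/\Phi(B))^m=B/B_0$, which gives Theorem~\ref{thm:bdd}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ex}]
Put $b=\log B_*$. Theorem~\ref{thm:unb} gives $\Lambda\sim-\log\sum_mp_me^{-b/m}$. In cases (i) and (ii), the terms with $m>b$ sum to at most $e^{-b/C}$, and the other terms sum to at most $b$ times the largest one. Therefore $\Lambda\sim\min_m\{b/m+\log(1/p_m)\}$. This is asymptotic to $2\sqrt{ab}$ in case (i). In case (ii) we have $\log(1/p_m)\sim m\log m$, and the minimum is asymptotic to $\sqrt{2b\log b}$. Solving for $b$ gives both claims.

In case (iii), dominated convergence gives
\[
\E[e^{-b/M}]=\int_0^\infty e^{-x}\,\Prob(M>b/x)\,\dx x\sim a\,\Gamma(1+\alpha)\,b^{-\alpha},
\]
and the claim follows from Theorem~\ref{thm:unb}.
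\end{proof}

\end{document}
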